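# Sound and complete causal identification with latent variables from generic discrete distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation rules for partial ancestral graphs (PAGs), with or without local background knowledge, are complete with respect to conditional independence. An observed distribution contains more than its independences, and we determine what it identifies in general position. We assume acyclicity, no selection bias, faithfulness among the observed variables, and observed values in $\mathbb N$. Mechanisms and latent variables are unrestricted.

For every causal DAG with latent variables we define, by a polynomial-time graphical test, a set of *admissible* maximal ancestral graphs (MAGs). No faithful distribution of the DAG excludes an admissible MAG. On an open and dense set of its distributions, every other MAG is excluded. The admissible set can be a singleton when the Markov equivalence class is exponentially large. We give two applications: a consistent estimator of this set given the PAG, and the unique smallest set of variables on which local background knowledge is generically needed to identify the MAG.

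*Keywords:* Causal discovery; Background knowledge; Latent variables; Inequality constraints

## 1. Introduction

When some common causes are unobserved, the causal relations among the observed variables are described by a MAG [3]. Conditional independences determine only its Markov equivalence class, which is summarized by a PAG [2]. The remaining uncertainty is usually removed with *background knowledge* (BK) from experiments or experts. Wang, Qin and Zhou [1] gave sound and complete rules for incorporating *local* BK, which reveals all marks at selected variables, and built an active learning method on these rules.

Their completeness theorem says that each remaining circle is a tail in one Markov equivalent MAG and an arrowhead in another. It does not say that both MAGs could have produced the data. Latent variable models also obey inequalities, and these may exclude a MAG that has the right independences. So a basic question remains: *which causal relations does the distribution itself identify, and where is BK really needed?*

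Two things make this difficult. A MAG is excluded only if every latent structure and every mechanism compatible with it fails. Moreover, the true DAG may be far sparser than its MAG, so the evidence has to travel along indirect paths.

We answer the question for $\mathbb N$-valued variables, assuming acyclicity, faithfulness and no selection bias. Throughout, *generic* means on a set that is open and dense in total variation. Our contributions are as follows.

1. For every causal DAG with latent variables, we characterize the MAGs that can explain its generic distribution (Theorem 1). This also determines what is generically identifiable under any BK about ancestral relations.
2. Given the PAG, we estimate this set consistently from samples of a generic distribution, without knowing the DAG (Corollary 2).
3. We characterize the sets of variables whose local BK generically identifies the MAG. There is a unique smallest one, computable in polynomial time from the DAG and its PAG (Theorem 2). It can be empty when the rules of [1] need BK on linearly many variables.

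**Related works.** Rules for general BK are studied in [4], and Wang and Zhou [5] proved that completing them is NP-hard. These works treat all Markov equivalent MAGs as indistinguishable.

Inequality constraints go back to Bell [6] and Pearl [7], and the inflation hierarchy tests a given distribution against a given DAG [8]. The closest results compare individual latent structures. Evans [9] gave sufficient conditions for two structures to have the same model. He also showed that a bidirected edge in the PAG forces an inequality [10]. Ansanelli, Wolfe and Spekkens [11] determined model inclusion for three ordered observed variables, and partly for four. These results do not determine which ancestral relations survive all competing explanations.

Our proofs adapt several known ideas: edge deletion and latent splitting [9, 12], district factorization [13], buckets [14], the logical reading of arrowheads [15], forcing by perfect correlation [16], and entropy bounds on mediators [17]. Topological genericity has been used for causal models in [18, 19].

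## 2. Preliminary

**Models.** Let $V$ be a finite set of observed variables with values in $\mathbb N$. A *causal DAG* $D$ is a DAG on $V$ and some latent vertices. Without loss of generality, latent vertices have no parents [9]. The DAG *generates* $P$ if $P$ is the law of
$$X_v=g_v(X_{\mathrm{Pa}(v)},\Lambda_v),\qquad v\in V.$$
Here $\mathrm{Pa}(v)$ denotes the observed parents, and $\Lambda_v$ consists of the latent parents and a private noise. All latent variables are independent and have arbitrary ranges. The set of generated distributions, with the total variation metric, is $\mathrm{Dist}(D)$.

**Diagrams.** A *diagram* is a graph on $V$ with directed and bidirected edges and no directed cycle. A pair may carry both kinds of edge. The diagram of $D$, also written $D$, has $u\leftrightarrow v$ when $u$ and $v$ share a latent parent.

For any other diagram $G$, the set $\mathrm{Dist}(G)$ refers to the DAG with one latent variable per maximal bidirected clique. These latents absorb the private noises. We write $\mathrm{An}(v,G)$ for the ancestors of $v$, and $\mathrm{Sp}[v]$ for its spouses, that is, its bidirected neighbors. Both sets include $v$.

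Two sets are *m-connected* given $W$ if they are joined by a walk whose colliders lie in $W$ and whose other interior vertices do not. We also use the equivalent moralization criterion [20]. A distribution is *faithful* if its conditional independences among $V$ are exactly the m-separations.

An *inducing path* is a path whose interior vertices are colliders and ancestors of an endpoint. It has an arrowhead at an endpoint unless that endpoint is an ancestor of the other. The *MAG of a diagram* joins two vertices when there is an inducing path between them. The edge is $u\to v$ if $u$ is an ancestor of $v$, and bidirected if neither is an ancestor of the other. This MAG has the same ancestral relations and m-separations as the diagram [3].

**PAGs.** Fix the true causal DAG $D$, with MAG $\mathcal M$ and PAG $\mathcal P$. Let $[\mathcal P]$ be the class of all diagrams with the m-separations of $D$. A diagram that lies between two members under edge inclusion is a member. Adjacency always refers to $\mathcal P$.

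- A bidirected edge of $\mathcal P$ is *rigid*. A *district* is a connected component of the rigid edges. A vertex with no rigid edge is *free*.
- A *bucket* is a connected component of the circle edges $\circ\!\!-\!\!\circ$.
- We write $u\preceq v$ if $u$ is a possible ancestor of $v$ in $\mathcal P$, and $u\prec v$ if in addition $v\not\preceq u$. For a set $T$, the relation $T\preceq v$ applies to every element.

*Local BK on* $\mathbf B\subseteq V$ reveals all marks of $\mathcal M$ at the vertices of $\mathbf B$. We use three published facts.

**(F1)** [1, Thm. 1, Cor. 1, Lemma 16.1] Let $\mathbb M$ be the graph of marks shared by all MAGs in $[\mathcal P]$ that agree with the local BK. Without BK, $\mathbb M=\mathcal P$.

- $\mathbb M$ is *balanced*: $x\,{*\!\!\to}\,y\,{\circ\!\!-\!\!*}\,z$ implies $x\,{*\!\!\to}\,z$, and the latter edge is not bidirected if $x\to y$.
- Turn each $\circ\!\!\to$ into $\to$, and orient the circle edges as a DAG without unshielded colliders. The result is a MAG in $[\mathcal P]$ that agrees with the BK.

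**(F2)** [21, 22] Replacing $u\to v$ by $u\leftrightarrow v$ in a MAG gives a Markov equivalent MAG if and only if the following all hold:

- there is no other directed path from $u$ to $v$;
- parents of $u$ are parents of $v$, and spouses of $u$ are parents or spouses of $v$;
- no discriminating path for $u$ ends with $u,v$.

**(F3)** For fixed finite observed ranges, the latent ranges can be taken finite and bounded, so the model is compact [23]. In a Bayesian network with finite ranges of size at least two, almost all parameters are faithful [24].

## 3. Sound and complete identification

### 3.1. Our results

**Definition 1** (identified set). $\mathcal I(P)$ is the set of MAGs of all causal DAGs that generate $P$ and to which $P$ is faithful.

A causal relation is identifiable from $P$ exactly when it holds throughout $\mathcal I(P)$. The competing explanations are not required to be generic.

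**Definition 2** (admissible MAG). Let $u,v$ be adjacent vertices of one district. Write $v\rightharpoonup u$ if either

- $v\in\mathrm{An}(u,D)$, or
- $D$ has a bidirected path between $u$ and $v$ on which every vertex is $\preceq u$ or $\preceq v$.

For a MAG $\mathcal N\in[\mathcal P]$, form $\mathcal N^D$ by adding $u\leftrightarrow v$ to every edge $u\to v$ with $v\rightharpoonup u$. We call $\mathcal N$ *admissible* if $\mathcal N^D$ has no inducing path between non-adjacent vertices, equivalently if $\mathcal N^D\in[\mathcal P]$. The set of admissible MAGs is $\mathcal A(D)$.

Given $D$, $\mathcal P$ and $\mathcal N$, this test takes polynomially many reachability computations.

**Theorem 1.** *Let $D$ be any causal DAG with $\mathbb N$-valued observed variables.*

1. *$\mathcal A(D)\subseteq\mathcal I(P)$ for every faithful $P\in\mathrm{Dist}(D)$.*
2. *There is an open dense set $\mathcal O\subseteq\mathrm{Dist}(D)$ on which $P$ is faithful and $\mathcal I(P)=\mathcal A(D)$.*
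3. *For all sufficiently large finite ranges of the observed and latent variables, the same holds on a nonempty open set of parameters of $D$.*

**Corollary 1.** *For $P\in\mathcal O$ and any correct BK about ancestral relations, a relation is identifiable from $P$ and the BK if and only if it holds in all admissible MAGs that satisfy the BK. If $\mathcal P$ has no bidirected edge, then every MAG in $[\mathcal P]$ explains every faithful $P\in\mathrm{Dist}(D)$.*

**Example 1.** Let $D$ have the edges $c\to a\to b$, and also $y\to v$ and $f\leftrightarrow v$ for each $v\in\{a,b,c\}$. Its separations are $y\perp f$ and $b\perp c\mid\{a,y\}$. These are symmetric in $b$ and $c$, so the PAG contains $b\,{\circ\!\!-\!\!\circ}\,a\,{\circ\!\!-\!\!\circ}\,c$. The circles remain after local BK on $y$ and $f$.

The three bidirected edges are rigid, so $c\rightharpoonup a$. If $\mathcal N$ has $b\,{*\!\!\to}\,a$, it has $a\to c$. Then $b\,{*\!\!\to}\,a\leftrightarrow c$ is an inducing path in $\mathcal N^D$. Hence a generic distribution identifies that $a$ causes $b$.

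For binary variables there is an explicit certificate. Every explanation in $[\mathcal P]$ in which $a$ does not cause $b$ satisfies
$$
\begin{aligned}
&P(a{=}1\mid y{=}1)\,P(a{=}0,c{=}0\mid y{=}0)\\
&\qquad\le P(a{=}1,f{=}0\mid y{=}1)+P\big(f{=}1,\ (a,c)\ne(0,1)\mid y{=}0\big).
\end{aligned}\tag{1}
$$
Let $y$ and $c=f$ be independent fair bits, and put $a=yc$. The two sides are $1/4$ and $0$. By (F3), some nearby faithful distributions of $D$ also violate (1).

**Remark 1.** Part 2 is a topological statement, and its proof uses unbounded ranges. We do not claim density for a fixed finite range.

The proof compares $D$ with the most expressive competitors. A diagram $G\in[\mathcal P]$ is *saturated* if no edge can be added to it within $[\mathcal P]$. By Lemma 3 in Appendix A, each non-rigid edge of $\mathcal P$ occurs in $G$ in one of two forms:

- a *plain* edge, which is $u\to v$ alone;
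- a *bow* $u\Rightarrow v$, which is $u\to v$ together with $u\leftrightarrow v$.

We say $G$ *covers* a MAG $\mathcal N\in[\mathcal P]$ if every plain edge of $G$ is an edge of $\mathcal N$. The *reduced diagram* $G^r$ is obtained from $G$ by deleting the bidirected part of each bow between districts and the directed part of each bow inside a district.

**Definition 3** (links and obstacles). Distinct vertices $u,v$ of a district $K$ are *linked* if $D$ has a bidirected path between them whose interior vertices lie outside $K$ and are $\prec u$ and $\prec v$. They form an *obstacle* for a saturated $G$ if

- **(O1)** they are linked but are not spouses in $G$, or
- **(O2)** $v\to u$ is plain in $G$ and $u\in\mathrm{An}(v,D)$.

**Proposition 1.** *Let $\mathcal N\in[\mathcal P]$ be a MAG and let $P\in\mathrm{Dist}(D)$ be faithful.*

*(a) $\mathcal N\in\mathcal I(P)$ if and only if $\mathcal N$ is covered by a saturated $G$ with $P\in\mathrm{Dist}(G)$.*

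*(b) $\mathcal N\in\mathcal A(D)$ if and only if $\mathcal N$ is covered by a saturated $G$ without obstacles.*

**Proposition 2.** *If a saturated $G$ has no obstacle, then $\mathrm{Dist}(D)\subseteq\mathrm{Dist}(G^r)$. Moreover, $\mathrm{Dist}(G^r)=\mathrm{Dist}(G)$ for every saturated $G$.*

**Proposition 3.** *If a saturated $G$ has an obstacle, then the distributions outside the closure of $\mathrm{Dist}(G)$ are dense in $\mathrm{Dist}(D)$.*

Thus each saturated competitor explains either all distributions of $D$ or a nowhere dense set of them. The three propositions are proved in Appendices A, B and C.

Proposition 3 is the hardest. A rigid edge lets one endpoint hold a random switch that the other endpoint's mechanism cannot predict. In one position of the switch, the data show that a long random string comes from one group of latent variables. In the other position, an obstacle forces the string to come from an independent group. The whole test can be confined to an event of arbitrarily small probability.

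### 3.2. Proofs for Section 3.1

**Proof of Theorem 1.** Part 1 follows from Propositions 1 and 2.

Distributions of finite support are dense in $\mathrm{Dist}(D)$. To see this, *truncate* a model to a finite box: whenever a mechanism would leave its side of the box, let it output a fixed value inside. This changes the law by at most the mass outside the box.

By (F3), faithful distributions are therefore dense. They form an open set, because each of the finitely many conditional independences is a closed condition.

Let $\mathcal O$ consist of the faithful distributions that lie outside the closure of $\mathrm{Dist}(G)$ for every saturated $G$ with an obstacle. By Proposition 3, $\mathcal O$ is a finite intersection of open dense sets. Propositions 1 and 2 give $\mathcal I(P)=\mathcal A(D)$ on $\mathcal O$.

Finally, $\mathcal O$ contains a distribution of finite support, which has a model with finite latent ranges by (F3). For these or larger ranges, the preimage of $\mathcal O$ in the parameter space is open and nonempty. ∎

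**Proof of Corollary 1.** BK about ancestral relations is a condition on the MAG, so the first claim follows from Theorem 1. Without rigid edges, all districts are singletons and $\mathcal N^D=\mathcal N$. ∎

**Proof of (1).** Extend the explanation to a saturated $G$. The edge $a\to c$ is plain, since a bow would give an inducing path between $b$ and $c$. By Proposition 2 we may use a model of $G^r$. There, $y$ is independent of the latents of $a,b,c,f$, and $f$ has no observed parent.

Let $\alpha$ be the value of $a$ when $y$ is set to $1$. Let $\gamma$ be the value of $c$ when $(y,a)$ is set to $(0,0)$. They depend on disjoint sets of latents, so
$$\Pr(\alpha=1)\Pr(\gamma=0)\le\Pr(\alpha=1,f=0)+\Pr(\gamma=0,f=1).$$
The left side is at least the left side of (1), and the right side is at most the right side of (1). ∎

## 4. Application 1: learning the identified set

The definition of $\mathcal A(D)$ involves the unknown DAG, but the set can be learned. Let $\hat P_n$ be the empirical distribution of $n$ independent samples. Given $\mathcal P$, let $\hat{\mathcal I}_n$ consist of the MAGs covered by a saturated $G$ for which $\mathrm{Dist}(G)$ is within $\ell_2$-distance $n^{-1/4}$ of $\hat P_n$.

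**Corollary 2.** *For every faithful $P\in\mathrm{Dist}(D)$, we have $\mathcal I(P)\subseteq\hat{\mathcal I}_n$ with probability at least $1-n^{-1/2}$. For each $P\in\mathcal O$ and all sufficiently large $n$, we have $\hat{\mathcal I}_n=\mathcal A(D)$ with at least that probability.*

**Proof.** Since $\mathbb E\|\hat P_n-P\|_2^2\le1/n$, the event $\|\hat P_n-P\|_2\le n^{-1/4}$ has probability at least $1-n^{-1/2}$. On this event, Proposition 1(a) gives the inclusion.

By Scheffé's lemma, $\ell_2$ and total variation define the same topology on distributions over a countable set. So $P\in\mathcal O$ has positive $\ell_2$-distance from each of the finitely many models with an obstacle. On the same event, these are all rejected once $2n^{-1/4}$ is below the least of the distances. ∎

This is a statistical guarantee. We do not claim that $\hat{\mathcal I}_n$ can be computed efficiently.

## 5. Application 2: where local background knowledge is needed

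### 5.1. The critical variables

In the active learning framework of [1], each intervention supplies local BK on one variable. Call $v$ *critical* if changing a single mark of $\mathcal M$ at $v$ gives an admissible MAG. By (F2) and Definition 2, the critical variables can be found in polynomial time from $D$ and $\mathcal P$.

**Theorem 2.** *For $P\in\mathcal O$, the distribution $P$ and local BK on $\mathbf B$ identify $\mathcal M$ if and only if $\mathbf B$ contains every critical variable. The condition is necessary for every faithful $P\in\mathrm{Dist}(D)$. In particular, $\mathcal M$ is generically identifiable without BK if and only if no variable is critical.*

**Example 2.** Let $\mathcal M$ have the following edges:

- $a\to b$, $a\to c$ and $a\to z\to c$;
- $z\leftrightarrow w\leftrightarrow y$;
- $y\leftrightarrow v\leftrightarrow y'$ for each $v\in\{a,b,c\}$.

Let $D$ be $\mathcal M$ together with $a\leftrightarrow c$. Its MAG is $\mathcal M$.

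Each arrowhead on a bidirected edge of $\mathcal M$ belongs to an unshielded collider, except the one at $y'$ on $y'\leftrightarrow a$. That one is forced by the ancestral property. By (F2), the only possible single change turns $a\to b$ into $a\leftrightarrow b$. It is inadmissible because of the inducing path $b\leftrightarrow a\leftrightarrow c$.

Now take $k$ disjoint copies. The class has at least $2^k$ MAGs, and the rules of [1] need local BK on at least $k$ variables. A generic observational distribution identifies the MAG with none.

### 5.2. Proof of Theorem 2

Necessity follows from Theorem 1(1). For sufficiency, suppose that an admissible $\mathcal N\ne\mathcal M$ agrees with the BK. We find a critical vertex outside $\mathbf B$.

Let $D^*\supseteq D$ be saturated. It covers $\mathcal M$, and it has no obstacle by Lemma 5(a). In the graph $\mathbb M$ of (F1), turn $\circ\!\!\to$ into $\to$ and orient the circle edges as in $D^*$. By Lemma 1 and (F1), the result is a MAG $\mathcal H\in[\mathcal P]$ that agrees with the BK. It contains every directed edge of $\mathcal M$.

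*Case 1: $\mathcal H\neq\mathcal M$.* Among the edges $u\to v$ of $\mathcal H$ that are bidirected in $\mathcal M$, choose one with the largest span in a topological order of $\mathcal H$. Then $u\notin\mathbf B$. Replacing $u\leftrightarrow v$ by $u\to v$ in $\mathcal M$ gives an ancestral graph $\mathcal M'$, because an almost directed cycle would exhibit such an edge with larger span.

Since $D^*$ covers $\mathcal H$, Lemma 4 gives $\mathcal M\cup\mathcal H\in[\mathcal P]$. Hence $\mathcal M\cup\{u\to v\}\in[\mathcal P]$, and its MAG is $\mathcal M'$. As $D^*$ covers $\mathcal M'$, the vertex $u$ is critical.

In the remaining cases $\mathcal H=\mathcal M$. Every bidirected edge of $\mathcal M$ is then in $\mathbb M$, and so in $\mathcal N$. Let $G$ be a saturated diagram without obstacles that covers $\mathcal N$. We use the following observation.

$(*)$ Suppose $u\to v$ is the only directed path from $u$ to $v$ in $\mathcal M$, and $\mathcal M\cup\{u\leftrightarrow v\}\in[\mathcal P]$. Then replacing $u\to v$ by $u\leftrightarrow v$ gives a MAG $\mathcal M'\in[\mathcal P]$.

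Indeed, if another condition of (F2) failed, there would be an inducing path ending in $u\leftrightarrow v$ from a vertex not adjacent to $v$.

*Case 2: $G$ covers $\mathcal M$.* Among the directed edges of $\mathcal M$ that are not edges of $\mathcal N$, choose $u\to v$ with the smallest span in a topological order of $\mathcal M$. In $\mathcal N$ it has an arrowhead at $u$, so $u\notin\mathbf B$. Any other directed path from $u$ to $v$ in $\mathcal M$ would also lie in $\mathcal N$, which is impossible.

Since $G$ covers both MAGs, this edge is not plain in $G$. Lemma 4 shows that $(*)$ applies. The resulting MAG is covered by $G$, so $u$ is critical.

*Case 3: $G$ does not cover $\mathcal M$.* Some plain edge of $G$, which is an edge of $\mathcal N$, is then reversed in $\mathcal M$. It is a circle edge of $\mathbb M$. Its ends are free, since otherwise they would form an (O2) obstacle.

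Let $C$ be its circle component in $\mathbb M$, and let $u,v$ be the first two vertices of $C$ in a topological order of $\mathcal M$. The induced graph $\mathcal M[C]$ is a connected DAG without unshielded colliders, so it has only one source. Thus $u\to v$ is an edge, and $u\notin\mathbf B$.

By balance and Lemma 1(a), the parents of $u$ are the other parents of $v$, and $u$ and $v$ have the same bidirected neighbors in $\mathcal M$. So $u\to v$ is the only directed path from $u$ to $v$.

Adding $u\leftrightarrow v$ to $\mathcal M^D\in[\mathcal P]$ creates no inducing path between non-adjacent vertices. On such a path, an interior $u$ could be skipped, and an endpoint $u$ could use $u\to v$. Hence $(*)$ applies, and $\mathcal M'^D\subseteq\mathcal M^D\cup\{u\leftrightarrow v\}\in[\mathcal P]$. So $u$ is critical. ∎

## 6. Conclusion

For $\mathbb N$-valued variables in faithful acyclic models without selection bias, a generic distribution identifies exactly the admissible set, which can be much smaller than the Markov equivalence class. Local BK is then needed exactly at the critical variables. Continuous variables, small fixed ranges and efficient estimation remain open.

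## Appendix A. Graphical lemmas and the proof of Proposition 1

**Lemma 1.**

*(a) All edges inside a bucket are circle edges, and the vertices of a bucket have the same rigid neighbors. The same holds for the circle components and bidirected edges of $\mathbb M$.*

*(b) The buckets are the equivalence classes of $\preceq$. Adjacent vertices are incomparable exactly when their edge is rigid. In any diagram of $[\mathcal P]$, ancestors of $v$ are $\preceq v$.*

*(c) Let $x\ne z$ be neighbors of $v$ that are ancestors of $v$ in one diagram of $[\mathcal P]$. If $z$ is in the bucket of $v$, then $x$ and $z$ are adjacent.*

**Proof.** (a) By balance, an arrowhead from $x$ propagates to the whole bucket, so $x$ lies outside it. Now let $x\leftrightarrow y\,{\circ\!\!-\!\!\circ}\,z$. Then $x\,{*\!\!\to}\,z$. Balance excludes $x\to z$, since the edge between $x$ and $y$ is bidirected. It also excludes $x\,{\circ\!\!\to}\,z$, which would force $y\,{*\!\!\to}\,z$.

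(b) Take a MAG constructed from $\mathcal P$ as in (F1). If $x\to y$ or $x\,{\circ\!\!\to}\,y$ in $\mathcal P$, then $x$ is a parent of the whole bucket of $y$. So if a possibly directed walk has a non-circle edge, some vertex of its first bucket is a proper ancestor of its whole last bucket. These two buckets are therefore distinct and, by (a), have no rigid edge between them. The last claim holds because a directed edge of a diagram is an edge of its MAG.

(c) Otherwise $x\to v\leftarrow z$ is an unshielded collider of a MAG in the class, contrary to (a). ∎

In particular, a district with at least two vertices is a union of buckets.

**Lemma 2.** *Let $G\in[\mathcal P]$ contain $a\leftrightarrow f$, with $f\notin\mathrm{An}(a,G)$ and $G\cup\{a\to f\}\notin[\mathcal P]$. Then there is a set $S=U\sqcup U'\sqcup W$, closed under ancestors in $G$, with $f\in S$ and $a\notin S$, such that $U$ and $U'$ are m-separated given $W$ but not given $W\cup\{a\}$. Consequently, $a$ is not an ancestor of $f$ in any diagram of $[\mathcal P]$.*

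**Proof.** The new edge destroys some separation $u\perp u'\mid W$. Put $S=\mathrm{An}(\{u,u'\}\cup W,G)$. By moralization, $S\setminus W$ splits into sets $U\ni u$ and $U'\ni u'$ that are m-separated given $W$ in $G$.

In the enlarged graph, take a shortest connecting walk from $U$ to $U'$. It uses $a\to f$, and its interior avoids $U\cup U'$. All its vertices are ancestors of $S$ in the enlarged graph. A directed path from $f$ cannot use the new edge, so $f\in S$.

If $a\in S$, then $a$ is an endpoint of the walk. Replacing $a\to f$ by $a\leftrightarrow f$ would give a connecting walk in $G$. So $a\notin S$.

Keep the part of the walk up to its first visit to $a$ and the part from its last visit onward, and make the same replacement. Both parts are into $a$, since a directed edge of $G$ out of $a$ would make $a$ an ancestor of $S$ in $G$. Together they connect $U$ and $U'$ given $W\cup\{a\}$.

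Finally, if $a$ were an ancestor of $f$ in an equivalent diagram, moralization would show that adding $a$ to $W$ preserves the separation. ∎

**Lemma 3.** *Let $G$ be saturated.*

*(a) $G$ contains its MAG, and contains $u\leftrightarrow v$ whenever a bidirected inducing path joins $u$ and $v$. A bidirected edge of $G$ that is not part of a bow is rigid.*

*(b) If $u\Rightarrow v$, then $\mathrm{Pa}(u)\subseteq\mathrm{Pa}(v)$ and $\mathrm{Sp}[u]\subseteq\mathrm{Sp}[v]$. Conversely, turn some directed edges of a MAG in $[\mathcal P]$ into bows. If all these bows satisfy both inclusions, the result is in $[\mathcal P]$.*

*(c) If $u\leftrightarrow v$ and $u\preceq v$, then $\mathrm{Sp}[u]\subseteq\mathrm{Sp}[v]$. Hence, if $T\preceq v$ is connected by bidirected edges and meets $\mathrm{Sp}[v]$, then $\mathrm{Sp}[t]\subseteq\mathrm{Sp}[v]$ for all $t\in T$.*

*(d) If $u\Rightarrow v$ joins different districts, then $u'\Rightarrow v$ for every $u'$ in the district of $u$.*

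*(e) Let $x\to y\to z$ in another saturated diagram $G^*$, and let $y\leftrightarrow z$ in $G$. Unless $y\to x$ is plain in $G$, we have $x\to z$ in $G^*$.*

**Proof.** (a) Adding any of the stated edges preserves ancestry. If an inducing path uses the added edge, substitute the inducing path from which that edge arose. The resulting walk shortens to an inducing path with the same ends. So the MAG is unchanged, and the edge is already present by saturation. For the last claim, neither end is an ancestor of the other, and Lemma 2 applies in both directions.

(b) If $x\,{*\!\!\to}\,u$ and $x\ne v$, then $x\,{*\!\!\to}\,u\leftrightarrow v$ is inducing. So (a) gives the inclusions.

For the converse, take a shortest inducing path between non-adjacent vertices. Suppose it uses the bidirected part of $u\Rightarrow v$. If $u$ were interior, the inclusions would let us skip it. So $u$ is an endpoint, and we may use $u\to v$ instead. This produces an inducing path in the MAG, a contradiction.

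(c) By (b), it suffices to show that the ends of a bow inside a bucket have equal sets $\mathrm{Sp}[\cdot]$. Fix $v$. Let $Q$ consist of $v$ and all $u$ in its bucket with $u\Rightarrow v$. Add all missing bidirected edges between $Q$ and $\mathrm{Sp}[v]$. We verify the inclusions of (b) in the enlarged graph. Saturation then shows that no edge was missing.

Consider a new edge $u\leftrightarrow x$ with $u\in Q$ and $x\in\mathrm{Sp}[v]$. Then $x\Rightarrow v$: if $x=v$, or $v\Rightarrow x$, or $x$ is a rigid neighbor of $v$, the edge was already present. By Lemma 1, $u$ and $x$ are joined by a non-rigid edge. So we obtain a bow $y\Rightarrow z$ with $\{y,z\}=\{u,x\}$, and its head $z$ lies in $Q$.

Each parent of $y$ is a parent of $v$. It is therefore adjacent to $z$ by Lemma 1(c), and so is a parent of $z$. The new spouse set of $y$ lies in $\mathrm{Sp}[v]$, which is the new spouse set of $z$.

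Now consider an old bow $y\Rightarrow z$ in which $y$ gains a spouse. Then $y\in\mathrm{Sp}[v]$, and hence $z\in\mathrm{Sp}[v]$. If $y\notin Q$, it gains only members of $Q$, and the new spouse set of $z$ contains $Q$. If $y\in Q$, then $z\in Q$ or $v\Rightarrow z$. In either case the new spouse set of $z$ contains $\mathrm{Sp}[v]$.

(d) A rigid neighbor $u'$ of $u$ is a spouse of $v$ by (b). This edge is not rigid, and $v\Rightarrow u'$ would make $u$ an ancestor of $u'$. So $u'\Rightarrow v$, and we continue along rigid edges.

(e) It suffices to show that $x$ and $z$ are adjacent. If $x\leftrightarrow y$ in $G$, use (c). Otherwise $x\to y$ in $G$. Then use (b) if $y\Rightarrow z$, and Lemma 1(c) if $z\Rightarrow y$. ∎

We will use the following *substitution*. Consider structural equations whose latents sit on maximal bidirected cliques, and in which every bow $y\Rightarrow z$ satisfies the inclusions of Lemma 3(b). Every input of $y$ is then available to $z$. In the equation of $z$, replace each such argument $x_y$ by the right side of the equation of $y$, starting with the latest $y$. The solutions are unchanged, and the directed parts of bows are no longer used.

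**Lemma 4.** *Let a saturated $G$ cover $\mathcal N$. Let $\mathcal N_G$ be $\mathcal N$ together with all bidirected edges of $G$. Then $\mathcal N_G\in[\mathcal P]$, its MAG is $\mathcal N$, and $\mathrm{Dist}(G)\subseteq\mathrm{Dist}(\mathcal N_G)$.*

**Proof.** Take a saturated $G^*\supseteq\mathcal N$. It contains the plain edges of $G$. Combine the directed edges of $G^*$ with the bidirected edges of $G$. By Lemma 3(c) and (e), all bows of this diagram satisfy the inclusions of Lemma 3(b), so it is in $[\mathcal P]$. It contains $\mathcal N_G$, which proves the first two claims. Substitution in $G$ proves the third. ∎

From now on, fix a saturated $D^*\supseteq D$. Put ${\downarrow}v=\mathrm{An}(v,D)\cup\{z:z\prec v\}$. The relation $z\in{\downarrow}v$ is a partial order. A set is *closed* if it contains ${\downarrow}v$ for each of its elements $v$.

**Lemma 5.** *Let $u,v$ be distinct vertices of a district $K$, and let $G$ be saturated.*

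*(a) Linked vertices are spouses in $D^*$. In particular, they are adjacent, and $D^*$ has no obstacle.*

*(b) Suppose every vertex of a bidirected path of $D$ from $u$ to $v$ is $\preceq u$ or $\preceq v$. Then its successive vertices in $K$ are linked. If also $u\preceq v$ and none of these links is an (O1) obstacle, then $u\leftrightarrow v$ in $G$.*

*(c) If $u\to v$ is plain in $G$, and $u,v$ lie in a closed set without obstacles, then $u\in\mathrm{An}(v,D)$.*

**Proof.** (a) Apply Lemma 3(c) in $D^*$ along the linking path. Acyclicity excludes (O2).

(b) Let $t\in K$ and $z\notin K$ lie on the path and be spouses in $D^*$. If $t\Rightarrow z$ there, Lemma 3(d) gives $u,v\prec z$, contrary to the assumption. So $z\Rightarrow t$, and the next vertex of the path is also a spouse of $t$. Thus every stretch outside $K$ precedes both vertices of $K$ that bound it. The second claim follows from Lemma 3(c) in $G$.

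(c) The absence of (O2) excludes $v\in\mathrm{An}(u,D)$. If neither vertex is an ancestor of the other, their inducing path in $D$ is bidirected and lies in the closed set. Then (b) gives $u\leftrightarrow v$ in $G$, a contradiction. ∎

**Proof of Proposition 1.** (a) An explanation with MAG $\mathcal N$ can be extended by the edges of $\mathcal N$, as in the proof of Lemma 3(a), and then to a saturated diagram. That diagram covers $\mathcal N$. The converse is Lemma 4.

(b) If $\mathcal N^D\in[\mathcal P]$, extend it to a saturated $G$, which covers $\mathcal N$. Linked vertices satisfy $\rightharpoonup$ in both directions, so they are spouses in $G$. An (O2) edge would belong to $\mathcal N$ and would have become a bow in $\mathcal N^D$. So $G$ has no obstacle.

Conversely, let $G$ cover $\mathcal N$ and have no obstacle. Suppose $u\to v$ is in $\mathcal N$ and $v\rightharpoonup u$. By the absence of (O2), or by Lemma 5(b), this edge is not plain in $G$. Hence $\mathcal N\subseteq\mathcal N^D\subseteq\mathcal N_G$, and Lemma 4 applies. ∎

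## Appendix B. Proof of Proposition 2

Fix a model of $D$ with law $P$. Order the buckets compatibly with $\preceq$. Whenever $P(x)>0$,
$$P(x)=\prod_\beta P(x_\beta\mid x_{<\beta}).$$
We build equations for $G^r$, with independent latents for different districts, that hold at every such $x$ with probability $P(x)$. Since $P$ sums to one, their law is $P$.

*Free buckets.* A free vertex has no spouse in the MAG of $G$. By the Markov property, the factor of a bucket of free vertices is $\prod_{v\in\beta}P(x_v\mid x_{\mathrm{Pa}(v,G)})$. Private noises realize it.

*The factor of a larger district $K$.* Consider the vertices $z\notin K$ with $z\Rightarrow v$ in $D^*$ for some $v\in K$. Split them into components under the bidirected edges of $D$. For a component $J$, let $N(J)$ be the set of its $D$-spouses in $K$. Let $J^+$ be the union of the components with $N(J)\neq\emptyset$. We need two facts.

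1. *In $D^*$, $z\Rightarrow v$ for all $z\in J$ and $v\in N(J)$.* By Lemma 3(d) and acyclicity, no bow points from $K$ to $J$. So the claim propagates through $J$ by Lemma 3(b).
2. *A $D$-spouse $y$ of $K\cup J^+$ outside that set comes after all of $K$.* By the first fact, $y$ is a $D^*$-spouse of some $v\in K$. The bow $y\Rightarrow v$ would put $y$ in $J^+$. So $v\Rightarrow y$, and Lemma 3(d) applies.

Let $E_A(x)$ be the event that the equations of $D$ for the vertices in $A$ hold at $x$. For $\beta\subseteq K$ we have $P(x_\beta\mid x_{<\beta})=\Pr(E_\beta\mid E_{<\beta})$.

By the second fact, the earlier vertices outside $K\cup J^+$ can be dropped from the condition. By the first, a component $J$ that is not entirely earlier than $\beta$ shares no latent with the part of $K$ up to and including $\beta$. So all of $E_J$ can be added to the condition. The product then telescopes:
$$\prod_{\beta\subseteq K}P(x_\beta\mid x_{<\beta})=\Pr\big(E_K(x)\mid E_{J^+}(x)\big).\tag{2}$$

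*Realizing (2).* The conditioning acts separately on the latents $\Lambda_J$ of each component $J$. It depends on $x$ only through the values on $J\cup\mathrm{Pa}(J,D)$.

Give $N(J)$ a new shared latent variable. It is a table that holds, for each of these values, a sample of $\Lambda_J$ from the corresponding conditional law. Entries for null events are arbitrary. By the first fact and Lemma 3(b), each $v\in N(J)$ can select the right entry from the values of its $D^*$-parents. It then applies its original mechanism. These equations hold at $x$ with probability (2).

Any two vertices of $K$ that now share a latent are linked, and hence are spouses in $G$. So all latents can be placed on maximal bidirected cliques of $G[K]$.

The directed edges into $K$ from outside are the same in $G$ and $D^*$. By Lemma 5(c), the plain edges of $G$ inside $K$ are also edges of $D^*$. Lemma 3(c) and (e) therefore allow substitution, which removes every argument that is a $G$-spouse in $K$. Only parents in $G^r$ remain.

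This proves $\mathrm{Dist}(D)\subseteq\mathrm{Dist}(G^r)$. Applying it with $G$ in the role of both $D$ and $D^*$ gives $\mathrm{Dist}(G)=\mathrm{Dist}(G^r)$. ∎

## Appendix C. Proof of Proposition 3

Fix a saturated $G$ with an obstacle. Spouses, bows and plain edges refer to $G$.

### C.1. Locating a test

A *frame* in a district $K$ is a pair $(T,b)$, with $b\in K$ and $\emptyset\ne T\subseteq K\setminus\mathrm{Sp}[b]$, such that:

- **(T1)** $T\preceq b$, the set $T$ is connected by links, and linked vertices of $T$ are spouses;
- **(T2)** $T$ contains every vertex $z$ linked to $T$ for which $z\prec b$ or $z\in\mathrm{An}(T,D)$.

An *exit* is a vertex that is incomparable with $b$, is linked to a vertex of $T$, and has a rigid neighbor in $T$.

A vertex $t\in T$ is *late* if $b\to t$ is plain. It then lies in the bucket of $b$. A late vertex is *open* if $D$ has a directed path from it to $b$ that contains no plain parent of $b$.

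**Lemma 6.** *If a frame $(T,b)$ has no exit, there is a frame $(T',q)$ with $T'\subsetneq T$, $T'\prec q$, and $q$ linked to $T'$.*

**Proof.** Call $q\notin T$ a *candidate* if it is linked to $T$ and some $t\in T$ satisfies $t\not\preceq q$. By (T1) and (T2), a candidate is incomparable with $b$. In particular, $q\not\preceq t'$ for every $t'\in T$.

Candidates exist. Since $K$ is connected by rigid edges, some rigid edge $t\leftrightarrow w$ has $t\in T$ and $w\notin T$. Its inducing path in $D$ is bidirected, and gives a chain of links by Lemma 5(b). Let $q$ be the first vertex of this chain outside $T$. By (T2), $q$ is not an ancestor of $t$, so it is an ancestor of $w$. As $t\not\preceq w$, we get $t\not\preceq q$.

Choose a $\prec$-minimal candidate $q$, linked to $t_0\in T$. It is not an exit, so it has no rigid neighbor in $T$. Every vertex of $T$ adjacent to $q$ is therefore $\prec q$. If $t_0$ were a spouse of $q$, Lemma 3(c) would propagate along $T$ and give $T\prec q$. Hence $t_0\notin\mathrm{Sp}[q]$.

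Let $T'$ be the link component of $t_0$ in $\{t\in T:t\prec q\}$. It is a proper subset of $T$, and it avoids $\mathrm{Sp}[q]$ by Lemma 3(c). Condition (T1) is inherited. For (T2), note that the ancestors of $T'$ are $\prec q$. A vertex $z\prec q$ linked to $T'$ must lie in $T$, since otherwise it is a smaller candidate. So it lies in $T'$. ∎

**Lemma 7.** *There is a frame $(T,b)$ with an exit such that:*

*(a) $b$ is linked to $T$, or $T$ has an open vertex;*

*(b) if $T$ has a late vertex, then $\Omega={\downarrow}b\setminus\{b\}$ contains $T$ and contains no obstacle.*

**Proof.** Let $Z$ be a minimal closed set containing an obstacle $\{u,b\}$. Choose this obstacle of type (O1) if $Z$ contains one. By minimality, $Z={\downarrow}u\cup{\downarrow}b$.

If one of the two vertices lies in the closure of the other, name them so that $u\in{\downarrow}b$. Otherwise they lie in one bucket, and we name them so that their plain edge is $u\to b$. In both cases $Z\preceq b$, and $Z\setminus\{b\}$ is closed and has no obstacle.

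Let $T$ be the link component of $u$ in $Z\setminus\{b\}$. Since $u\notin\mathrm{Sp}[b]$, Lemma 3(c) shows that $(T,b)$ is a frame. If it has no exit, apply Lemma 6 repeatedly. This ends at a frame that has an exit, satisfies (a), and has no late vertex. So assume that $(T,b)$ itself has an exit.

*Part (b).* Suppose $t$ is late and $u\notin{\downarrow}b$. Then $Z\setminus\{u\}$ is closed, has no obstacle, and contains $b$ and $t$. Lemma 5(c) gives $b\in\mathrm{An}(t,D)$, although $Z\setminus\{b\}$ is closed. So $u\in{\downarrow}b$ and $Z={\downarrow}b$.

*Part (a).* This is clear for (O1). Otherwise $Z={\downarrow}b$ contains no (O1) obstacle, $u\in\mathrm{An}(b,D)$, and $u$ is late. We show that $u$ is open.

By Lemma 5(b), an inducing path from $u$ to $b$ in $D$ is not bidirected. So it starts with an edge $u\to z$. If $z=b$, we are done.

Otherwise the rest of the path is bidirected, so $z\leftrightarrow b$ in $G$. The vertex $z$ lies in the bucket of $b$, and thus $\mathrm{Sp}[z]=\mathrm{Sp}[b]$. The edge between $u$ and $z$ is therefore plain. It is $u\to z$, because $\Omega$ has no obstacle. From $b\to u\to z$ we get $b\Rightarrow z$.

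Every plain parent of $b$ is thus a plain parent of $z$. Such a vertex cannot lie on a directed path of $D$ from $z$ to $b$, since it would form an (O2) obstacle with $z$ in $\Omega$. So $u$ is open. ∎

Fix this frame, an exit $f$, and the bucket $\beta$ of $b$. Give each late vertex $t$ a *relay*, which is a directed path of $D$ inside $\beta$.

- If $t$ is open, its relay is a path to $b$ that contains no plain parent of $b$.
- Otherwise, its relay is a path to $b$ cut at the first plain parent $r(t)$ of $b$.

A *carrier* is a vertex of a relay other than its last vertex. Let $T_0$ consist of the non-late vertices of $T$ and the vertices $r(t)$. No vertex of $T_0$ is a spouse or a child of $b$.

**Lemma 8.** *No carrier belongs to $T_0$ or is a plain parent of a vertex in $T_0\cup\{b,f\}$. If $p$ is open, then $b\leftrightarrow f$ is rigid, and no carrier on the relay of $p$ or of a non-open vertex is a plain parent of $p$.*

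**Proof.** We may assume that late vertices exist. By Lemma 3(c), all vertices of $T\cap\beta$ have the same set $\mathrm{Sp}[\cdot]$. We first show that
$$r\to b\text{ is plain and }r\Rightarrow t,\quad\text{for all }r\in T_0\cap\beta\text{ and all late }t.\tag{3}$$

Suppose $r\in T$. The bow $t\Rightarrow r$ would make $r$ late, so $r\Rightarrow t$. Then $r$ and $b$ are adjacent by Lemma 1(c), and their edge must be the plain edge $r\to b$.

Suppose $r=r(t')$. Both $r$ and $t$ are neighbors and $D$-ancestors of $b$, so they are adjacent. From $r\to b\to t$ we get $r\to t$. For $t=t'$ this edge is a bow, because $\Omega$ has no obstacle. Hence it is a bow for every late $t$. This proves (3).

A carrier $z$ is not a plain parent of $b$, by construction. So $z\notin T_0$ by (3). It is not a parent of $f$, which is incomparable with $b$.

Let $z$ lie on the relay of $t$, and suppose $z\to r$ is plain with $r\in T_0$. Then $r\in\beta$. By (3) and Lemma 3, the edge $z\to t$ is present and plain. This is an (O2) obstacle in $\Omega$, a contradiction.

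Now let $p$ be open. The exit $f$ is a spouse of a vertex of $T$, so it is a spouse of $p$ by Lemma 3(c). The two are incomparable, so their edge is rigid. By Lemma 1(a), $b\leftrightarrow f$ is rigid too.

Finally, suppose $z\to p$ is plain. If $z$ is on the relay of $p$, this is an obstacle in $\Omega$. Otherwise $z$ is a carrier on a relay ending at some $r=r(t)$. By (3) and Lemma 1(c), $z$ and $r$ are adjacent. Their edge is plain, since $\mathrm{Sp}[r]=\mathrm{Sp}[p]$. We have excluded $z\to r$, and $r\to z$ would be an obstacle in $\Omega$. ∎

### C.2. The perturbation

Fix $P_0\in\mathrm{Dist}(D)$ of finite support, a small $\varepsilon>0$, and an integer $N$. We append coordinates to the variables, using fresh randomness and only the edges of $D$.

If $T$ has no open vertex (*Case I*), let $a\in T$ be a rigid neighbor of $f$. Otherwise (*Case II*), let $a=b$. In both cases $a\leftrightarrow f$ is rigid.

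**The switch.** Apply Lemma 2 to $\mathcal M$ and $a\leftrightarrow f$, obtaining $S=U\sqcup U'\sqcup W$. No $D$-descendant of $a$ lies in $S$. In $D$, choose a walk from $U$ to $U'$ that is connecting given $W\cup\{a\}$. After shortening, its interior avoids $U\cup U'$ and it visits $a$ exactly once.

Cut the walk at its colliders. Each piece carries an independent symbol, which is $\bot$ with probability $1-\varepsilon$ and a fair bit otherwise. The symbol is created at the source vertex or the bidirected edge of the piece, and is copied along its directed edges.

Each endpoint and each non-collider occurrence records its symbol. Each collider occurrence records the sum modulo two of its two symbols, where a sum involving $\bot$ equals $\bot$.

Let $s$ be the record of $a$, and let $\sigma$ be the sum of all records held in $S$. If $\sigma\ne\bot$, then all pieces carry bits and $\sigma=s$. The number
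$$\pi=\Pr(\sigma=0)=\Pr(\sigma=1)$$
is positive and does not depend on $N$.

**The long coordinates.** Choose a sequence of links as follows, allowing repeated vertices.

- In Case I, it starts at $f$, runs through $T$, visits $a$, and ends at $b$.
- In Case II, it starts at $f$, runs through $T$, and stops at the first open vertex $p$ that it meets.

Expand the links into a bidirected walk of $D$ with $m$ edges. Let $L$ be the set of its vertices outside $K$. The $i$-th edge carries an independent vector $\xi_i\in\mathbb F_2^N$, shared by its two ends. With probability $\varepsilon$ this vector is *active* and uniform. Otherwise it is zero.

The vertex $f$ records $e=\xi_1$. The occurrence between edges $i$ and $i+1$ records $\xi_i+\xi_{i+1}$. The remaining records depend on the case.

- In Case I, $b$ records $\xi_m$. One occurrence of $a$, entered by edge $j$, also records $\xi_j\mathbf 1[s=0]$.
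- In Case II, $p$ records $\xi_m$. This value is copied along the relay of $p$, except that $b$ records only $\xi_m\mathbf 1[s=1]$.

In both cases, each non-open late vertex $t$ has its own long records copied along its relay to $r(t)$.

Let $Y_v$ be the long coordinates of $v$. Let $h$ collect all other coordinates of all variables. Its entropy $H(h)$ is finite and does not depend on $N$.

Relabel the enlarged ranges injectively into $\mathbb N$, keeping the old label when all new coordinates have their default value: $\bot$ for switch records and zero for long records. The result is a distribution $P\in\mathrm{Dist}(D)$ of finite support. It is within $O(\varepsilon)$ of $P_0$, uniformly in $N$.

### C.3. The perturbed distribution is not generated by $G$

Suppose $P\in\mathrm{Dist}(G)$. By Proposition 2 and (F3), $P$ has a model on $G^r$ with finite latent ranges. Let $\Lambda_K$ be the latents of the district $K$ in this model.

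**Step 1: the inputs of $f$ cannot predict the switch.** In the construction, flip all bits on the pieces between $a$ and $U'$. This preserves the law, fixes $X_{U\cup W}$, and exchanges the events $\sigma=0$ and $\sigma=1$. Here we use that the long coordinates depend on $s$ only at $D$-descendants of $a$.

So these two events are equally likely given $X_{U\cup W}$. By symmetry, they are also equally likely given $X_{U'\cup W}$.

Let $\Phi$ consist of all observed and latent inputs of $f$ in the model on $G^r$. Since $f\in S$, these inputs form a clique in the moral graph of the ancestors of $S$. In that graph $W$ separates $U$ from $U'$. Hence, possibly after exchanging $U$ and $U'$,
$$(\Phi,X_U)\perp X_{U'}\mid X_W.$$
As $\sigma$ is a function of $X_S$, it follows that
$$\Phi\text{ has the same law given }\sigma=0\text{ as given }\sigma=1.\tag{4}$$

**Step 2: $Y_L$ is independent of $\Lambda_K$.** Use a topological order of $G$ that extends $\prec$, and let $z\in L$. Given the earlier observed variables, the latents of different districts remain independent. So $Y_z$ is independent of $\Lambda_K$ given those variables.

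Both ends of each link through $z$ come after $z$, and so do their $D$-descendants. The vectors of these links therefore affect earlier variables only inside $L$. So the conditional law of $Y_z$ given the earlier variables depends only on the earlier part of $Y_L$. The chain rule proves the claim.

**Step 3: the dependence of the outputs on the latents.** Let $\Lambda'$ be the latents of $T_0$, together with those of $p$ in Case II. Let $\Lambda''$ be the other latents of $K$. These include all latents of $b$. Put $R=(\Lambda',Y_L)$. By Step 2, $R$ is independent of $\Lambda''$, so
$$I(R,h;\Lambda'')\le H(h).\tag{5}$$

Inside $K$, the directed edges of $G^r$ are the plain edges of $G$. Consider a parent of a vertex in $T_0\cup\{b,f\}$. By Lemma 8 and the incomparability of $b$ and $f$, it can have long coordinates only if it lies in $T_0\cup L$. The same holds for the parents of $p$, with the possible exception of $b$.

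Put
$$C=(Y_{T_0},Y_L,h),$$
and let $\Theta$ be $\Phi$ without the latents in $\Lambda''$. We obtain the following statements.

1. $C$ and $\Theta$ are functions of $(R,h)$. This follows by evaluating $T_0$ in topological order.
2. $e$ is a function of $\Phi$, and hence of $(\Theta,\Lambda'')$.
3. On $\sigma=0$, $e$ is a function of $(R,h)$. All consecutive sums are recorded in $T_0\cup L$, so one $\xi_i$ suffices to recover $e$. In Case I, $\xi_j$ is recorded in $T_0$. In Case II, $Y_b=0$, so the record $\xi_m$ of $p$ can be computed from $(R,h)$.
4. On $\sigma=1$, $e$ is a function of $(C,\Lambda'')$. Indeed, $Y_b=\xi_m$ is computed from these variables.

**Step 4: the contradiction.** Put $e_i=e\,\mathbf 1[\sigma=i]$. By statements 1–3 and (5),
$$H(e_0\mid\Theta,\sigma)=I(e_0;\Lambda''\mid\Theta,\sigma)\le H(h).$$
The pair $(e,\Theta)$ is a function of $\Phi$. So (4) gives $H(e_1\mid\Theta,\sigma)=H(e_0\mid\Theta,\sigma)$, and hence $H(e_1\mid R,h)\le H(h)$. By statements 1 and 4, and (5) again,
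$$H(e_1\mid C)=I(e_1;\Lambda''\mid C)\le I(R,h,e_1;\Lambda'')\le2H(h).$$

The left side depends only on $P$, so we can bound it using the construction. Condition on $\sigma=1$ and on all $m$ vectors being active. The long part of $C$ then reveals only the consecutive sums, so $e$ is uniform and independent of $C$. Therefore
$$H(e_1\mid C)\ge\pi\varepsilon^mN.$$
For large $N$, this contradicts the upper bound. Hence $P\notin\mathrm{Dist}(G)$.

Finally, suppose a sequence in $\mathrm{Dist}(G)$ converged to $P$. Truncate its models to a finite box containing the support of $P$. The truncated laws still converge to $P$, contrary to the compactness in (F3). So $P$ lies outside the closure of $\mathrm{Dist}(G)$.

Distributions $P_0$ of finite support are dense in $\mathrm{Dist}(D)$, and $\varepsilon$ was arbitrary. This proves Proposition 3. ∎
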